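# Coordinate Gradient Coding with Slow Processors and Slow Links: The Worst-Case Runtime within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block coordinate gradient coding makes use of slow processors by giving different redundancies to different blocks of gradient coordinates. Its analysis charges nothing for communication. This paper determines how far it can be improved when links straggle too. We consider $N$ workers with arbitrary processor and link rates. The $N$ rate pairs are known, but their assignment to the workers is adversarial. Each sample is stored by at most $d$ workers, and each worker evaluates partial derivatives in an order fixed in advance. First, we derive an explicit lower bound on the runtime of all such schemes. Then, we construct a linear scheme that codes across blocks. As the model size grows, its runtime is at most 12 times the bound if $d$ divides $N$, and at most 20 times the bound in general. Next, for $d=N$, we show that links that are up to $\Gamma$ times too slow for their processors cost a worst-case factor of $(1+o(1))\ln\Gamma$. In contrast, coding and threshold-decoding each block separately can cost a factor linear in $\Gamma$ for $\Gamma\le N$. The largest loss of such block-by-block schemes is $\Theta(N/\log N)$. Finally, for $d=N$ and shifted-exponential stragglers, we attain the communication-free expected runtime of block coordinate gradient coding to first order, over links on which the original scheme takes time $\Omega(N)$ instead of $O(\log N)$.

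## I. Introduction

In distributed gradient descent, a worker can be late because its processor is slow or because its link to the master is slow. Gradient coding [2] handles a prescribed number of late workers by replicating computation. Wang, Cui, Li, Zou, and Xiong [1] refined it for *partial* stragglers. They split the $L$ coordinates of the gradient into blocks, let each block tolerate its own number of stragglers, and optimize the block sizes. For a deterministic profile of processor speeds, they obtain the optimal partition in closed form. Communication is free in their model, and every worker uploads up to $L$ symbols.

Other work accounts for communication. Ye and Abbe [5] showed that with $d$ copies of each sample and $s$ full stragglers, the optimal upload is $L/(d-s)$ symbols per worker. Kadhe, Koyluoglu, and Ramchandran [6] attain this by coding within groups of workers. Cao, Yan, Tang, and Han [7] attain it for all $s$ simultaneously. Partial work is exploited in [3], [4] by sending several full-length messages, and in [8] by a feedback step before encoding. Recent work [9], [10] studies approximate recovery. In these schemes, workers compute whole gradients of their data subsets. To our knowledge, the optimal runtime for general processor and link rates has not been characterized, even up to a constant factor.

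A natural candidate is to keep the blocks of [1] and give each block a communication-efficient code. The analogous separation is optimal in symmetric multilevel diversity coding [11]. We show that here it is far from optimal, and we find what should replace it. Throughout, task orders are fixed in advance and partial derivatives have equal cost, as in [1]. The contributions are as follows.

- We define an explicit quantity $U$ that extends the closed form of [1, Theorem 2] to arbitrary link rates and any storage level $d$. Under the worst assignment of rates to workers, every scheme needs time at least $1/U$. The bound covers nonlinear codes over finite fields and encoders that know all rates.
- We construct a linear scheme without feedback whose worst-case runtime, as $L\to\infty$, is at most $20/U$, and at most $12/U$ if $d\mid N$.
- For $d=N$, we show that the worst-case price of links that are $\Gamma\ge e$ times too slow lies between $\ln\Gamma-\ln\ln\Gamma$ and $\ln\Gamma+3$. The underlying upper bound holds for every partition and every realization of the rates. It therefore also applies to the expected runtime studied in [1].
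- For $d=N$, we show that the largest gap between the best block-by-block scheme and the optimum is $\Theta(N/\log N)$. On the same example, every scheme that computes whole gradients also loses a factor $\Omega(N/\log N)$.

Several ingredients are known. We use the grouping of [2], [6], the single-subset cut argument of [5], [7], and generic linear coding as in [12]. Our round-robin schedule is a randomized form of the cyclic order in [4]. The new steps are a lower bound on the work that any schedule leaves behind a cut, and a proof that one schedule meets all cuts up to a constant factor.

***Notation.*** Let $[N]=\{1,\dots,N\}$, $a^+=\max\{a,0\}$, $\ln^+a=(\ln a)^+$, and $H_N=\sum_{j\le N}1/j$. We write $I(\cdot)$ for the indicator function and $u(A)=\sum_{n\in A}u_n$. For $\mathbf q\in[0,\infty)^d$, let $q_{(1)}\le\dots\le q_{(d)}$ be its sorted entries, let $q_{(0)}=0$, and define

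$$
\sigma(\mathbf q)=\sum_{j=1}^d\frac{q_{(j)}-q_{(j-1)}}{j}=\sum_{j=1}^{d-1}\frac{q_{(j)}}{j(j+1)}+\frac{q_{(d)}}{d}.
$$

## II. System Setting

There are $M$ samples, $L$ coordinates, and $N$ workers. Let $g_{i,l}$ be the $l$-th partial derivative of the loss on sample $i$. The master must recover $\sum_i g_{i,l}$ exactly for every $l\in[L]$. The $g_{i,l}$ are arbitrary elements of a field. Over $\mathbb R$ we allow linear encoders, and over a finite field we allow arbitrary encoders. Our construction works over $\mathbb R$ and over all sufficiently large finite fields.

A *task* is the evaluation of one $g_{i,l}$. A *round* is $ML/N$ tasks, which is the load of one worker without redundancy. A worker of *type* $(v,u)$ executes $v\ge0$ rounds and uploads $uL\ge0$ symbols per unit time. It can do both concurrently. In the notation of [1], worker $n$ has $v=N/(MbLT_n)$ and $u=\infty$.

A *scheme* stores each sample at no more than $d$ workers, where $1\le d\le N$. It gives each worker a fixed list of tasks on that worker's samples. Each uploaded symbol is a function of the tasks that its sender finished before sending it. The master knows which tasks these are. As in [1], encoding and decoding take no time. The *runtime* is the first time at which the received symbols determine the gradient for all inputs.

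A *profile* is a list of types $(v_n,u_n)_{n\in[N]}$. An *assignment* is a bijection between these types and the workers. The task lists may depend on the profile, but not on the assignment.

**Remark 1 (Scope).** Our lower bounds allow the encoders to know the assignment, so they also cover the feedback in [8]. They do not cover feedback that changes the task lists. Problem 5 of [1] concerns a profile with infinite link rates. Its closed-form solution has runtime $1/\sigma(\mathbf v)$ and uses $d=N$ when the processor rates are distinct.

## III. Jointly Coded Coordinate Gradient Coding

The scheme is parameterized by a *schedule*. This is an exchangeable random vector $\mathbf P\in(0,\infty]^d$ satisfying

$$
\Pr[P_n\le p]\le p/d,\qquad p>0. \tag{1}
$$

Informally, $P_n$ is the position of a random coordinate in the list of the $n$-th worker of a group. The *miss function* of the schedule is

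$$
m(\mathbf q)=\Pr[P_n>q_n\text{ for all }n\in[d]].
$$

It is symmetric and nonincreasing in $\mathbf q$.

**Sample Allocation Phase.** Form $G=\lfloor N/d\rfloor$ groups of $d$ workers, and leave any other workers idle. Split the samples equally among the groups, taking $G\mid M$. Each worker stores all samples of its group. Let $\kappa=N/(Gd)\in[1,2)$. Summing one coordinate over a group's samples takes $\kappa d/L$ rounds.

**Collaborative Training Phase.** Each coordinate is labeled in advance with a discretized sample of $\mathbf P$. The $n$-th worker of a group evaluates the group sums in increasing order of the $n$-th entries of the labels. Every symbol it uploads is a generic linear combination of *all* group sums that it has finished. The master solves one linear system per group and adds the results.

For $0<\delta\le1$, put $\epsilon_\delta=2\delta(1/v_{\min}+1/u_{\min})$, where the minima are over the nonzero rates.

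**Lemma 1 (Decoding Condition).** *Fix a schedule, and let $L\ge4d^2\delta^{-2}\ln(4d/\delta)$. The labels and coefficients can be chosen so that the following holds for all rates $(v_n,u_n)_{n\in[d]}$ of a group. If $t_c,t_s>0$ satisfy*

$$
m\big((t_cv_nI(n\notin A))_{n\in[d]}\big)\le t_s\,u(A)\qquad\text{for all }A\subseteq[d], \tag{2}
$$

*then the master recovers the group's gradient by time $\kappa t_c+t_s+\epsilon_\delta$.*

*Proof:* See Appendix A.

We combine two schedules.

The *block schedule* $\mathbf P^{\rm B}$ has a partition $\mathbf x=(x_0,\dots,x_{d-1})$, with $x_s\ge0$ and $\sum_sx_s=1$. Let $X_s=\sum_{i\le s}(i+1)x_i$ and $X_{-1}=0$. Draw $s$ with probability $x_s$. Give a uniformly random set of $s+1$ workers a common position, uniform on $(X_{s-1},X_s]$, and give the others position $\infty$. This reproduces the redundancy levels of [1].

The *round-robin schedule* $\mathbf P^{\rm R}$ orders the workers uniformly at random. The $j$-th worker gets an independent uniform position in $(j-1,j]$.

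In both schedules, the finite part of each marginal has density at most $1/d$, so (1) holds. Denote their miss functions by $m_{\rm B}$ and $m_{\rm R}$.

**Lemma 2 (Miss Functions).** *Let $\mathbf q\in[0,\infty)^d$ and $F(p)=|\{n:q_n<p\}|$.*

*(a) If $q_{(s+1)}\ge X_s$ for all $s$, then $m_{\rm B}(\mathbf q)=0$. In particular, if $\sigma(\mathbf q)>0$, the partition*

$$
x_s(\mathbf q)=\frac{q_{(s+1)}-q_{(s)}}{(s+1)\sigma(\mathbf q)} \tag{3}
$$

*gives $m_{\rm B}(\mathbf q/\sigma(\mathbf q))=0$.*

*(b) If $q_{(d)}\ge d$, then $m_{\rm R}(\mathbf q)=0$. In all cases, $m_{\rm R}(\mathbf q)$ is at most each of*

$$
\prod_{j=1}^d\frac{F(j)}d,\qquad
\exp\Big(-\frac1d\sum_nq_n\Big),\qquad
\exp\Big(-\int_1^\infty\ln\frac{d+1}{F(p)+1}\,dp\Big). \tag{4}
$$

*Proof:* See Appendix B.

For $0<\alpha<1$, the *$(\mathbf x,\alpha)$ scheme* draws the two schedules independently and uses $P_n=\min\{P_n^{\rm B}/(1-\alpha),\,P_n^{\rm R}/\alpha\}$. A union bound gives (1), and

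$$
m(\mathbf q)=m_{\rm B}((1-\alpha)\mathbf q)\,m_{\rm R}(\alpha\mathbf q). \tag{5}
$$

**Remark 2 (Motivation of Joint Coding).** Suppose that $d=N$ and that an unknown half of the workers have slow links. If each coordinate is evaluated by $r$ random workers, at most a fraction $2^{-r}$ of the coordinates are confined to the slow half. No worker knows which coordinates these are. A few generic symbols from the slow links nevertheless recover them, once the fast links have delivered the rest.

## IV. Worst-Case Runtime Minimization

In this section, we state the problem, bound its value from below, and then give a solution within a constant factor of the bound.

### A. Problem Formulation

**Problem 1 (Worst-Case Runtime Minimization).** Given a profile and $d$, find the infimum $\tau^*$, over all $M$, $L$, and schemes, of the maximum runtime over all assignments.

Call a set $A\subseteq[N]$ of at most $d$ types a *cut*. Set the processor rates of the types in $A$ to zero, and let $\mathbf v^A=(v_1^A\le\dots\le v_d^A)$ consist of the $d$ smallest of the resulting $N$ rates. Put $v_0^A=0$. Define

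$$
c_\Lambda(j)=\min\Big\{1,\ \frac1j+\frac1\Lambda\ln\frac{d+1}{j}\Big\},\qquad j\in[d],
$$

and

$$
U=\min_{|A|\le d}\ \inf_{\Lambda\ge1}\ \Bigg\{\sum_{j=1}^d\big(v_j^A-v_{j-1}^A\big)c_\Lambda(j)+\frac{e^{\Lambda-1}}{\Lambda}\,u(A)\Bigg\}. \tag{6}
$$

### B. Lower Bound

**Theorem 1 (Lower Bound for Problem 1).** *For every $N$, $d$, $M$, $L$, and profile, every scheme has runtime at least $1/U$ under some assignment.*

*Proof:* See Appendix C.

Two choices in (6) give familiar quantities. With $A=\emptyset$ and $\Lambda\to\infty$, we get $\sigma(\mathbf v^\emptyset)$. For $d=N$, this is the reciprocal of the runtime in [1, Theorem 2]. With $|A|=d$ and $\Lambda=1$, we get the sum of the $d$ smallest link rates. If $s$ links are dead and the others have rate $u$, this is $(d-s)u$, as in [5].

The other choices describe the interaction of the two resources. The links in $A$ can carry only part of the gradient, so the processors outside $A$ must cover the remainder.

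### C. Approximate Solution

Suppose that $U>0$. Let $B_k$ consist of the $k$ types with the slowest links, with ties broken by index. Let $k$ be the largest index in $\{0,\dots,d\}$ with $\sigma(\mathbf v^{B_k})\ge U/4$. It exists and is less than $d$, because $\sigma(\mathbf v^{B_0})\ge U$ and $\sigma(\mathbf v^{B_d})=0$.

**Theorem 2 (Constant-Factor Solution of Problem 1).** *For $L$ as in Lemma 1, the $(\mathbf x(\mathbf v^{B_k}),1/2)$ scheme has runtime at most $(8\kappa+4)/U+\epsilon_\delta$ under every assignment. Hence*

$$
\frac1U\le\tau^*\le\frac{8\kappa+4}{U}\le\frac{20}U,
$$

*and $\tau^*\le12/U$ if $d\mid N$.*

*Proof:* See Appendix D.

Thus, the closed-form partition of [1] remains useful with slow links, after three changes. It is computed as if the $k$ slowest links were dead. It receives half of the processor time, with the other half going to the round-robin schedule. Its blocks are encoded jointly.

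## V. Cost of Slow Links

In this section, $d=N$ and all rates are positive. We first measure the unavoidable cost of slow links, and then compare it with the cost paid by earlier designs.

### A. Jointly Coded Schemes

Let

$$
w_n=\min\{u_n,v_n/N\},\qquad \tau_0=\frac{1}{\sum_nw_n},\qquad \hat\tau=\max_s\frac{X_s}{v_{(s+1)}}.
$$

Here $\hat\tau$ is the runtime in [1] of partition $\mathbf x$ with free communication. The time $\tau_0$ is necessary even if the assignment is known; see Appendix C. Therefore,

$$
\tau^*\ge\tau_{\rm lb}\triangleq\max\{1/\sigma(\mathbf v),\ \tau_0\}.
$$

A link with $u_n=v_n/N$ uploads coordinates exactly as fast as its processor evaluates them. We say that the links are *at most $\Gamma$ times too slow* if $\Gamma\ge1$ and $v_n/N\le\Gamma u_n$ for all $n$.

**Theorem 3 (Logarithmic Cost of Slow Links).**

*(a) Fix $\mathbf x$ and $\alpha$, and take $L$ as in Lemma 1. For all rates whose links are at most $\Gamma$ times too slow, the $(\mathbf x,\alpha)$ scheme has runtime at most*

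$$
\max\Big\{\frac{\hat\tau}{1-\alpha},\frac{\tau_1}{\alpha}\Big\}+\tau_0+\epsilon_\delta,
\qquad\text{where }\ \tau_1=\tau_0\Big(1+\ln^+\frac{\Gamma\hat\tau}{\tau_0}\Big). \tag{7}
$$

*(b) Let $\rho(\Gamma)$ be the supremum of $\tau^*/\tau_{\rm lb}$ over all $N$ and all such profiles. For $\Gamma\ge e$,*

$$
\ln\Gamma-\ln\ln\Gamma\le\rho(\Gamma)\le\ln\Gamma+3.
$$

*Proof:* See Appendix E.

Part (a) holds for each realization of the rates, so it applies to random stragglers.

**Corollary 1 (Shifted-Exponential Stragglers).** *Let $v_n=1/T_n$ and $u_n=1/(\gamma NS_n)$. Assume that all $T_n$ and $S_n$ are independent and shifted-exponential, with fixed rate $\mu>0$ and fixed shift $t_0>0$, and that $1\le\gamma=o(\log N/\log\log N)$. For any choice of a partition $\mathbf x$ for each $N$, there is an $\alpha$ such that the $(\mathbf x,\alpha)$ scheme, with $L$ sufficiently large, has expected runtime at most $(1+o(1))\mathbb E[\hat\tau]$ as $N\to\infty$.*

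*Proof:* See Appendix F.

For an optimal partition, $\mathbb E[\hat\tau]\le\mathbb E[\max_nT_n]=O(\log N)$. On the same links, the scheme of [1] takes time at least $\gamma Nt_0$, because some worker must upload all $L$ symbols. We do not claim that Corollary 1 gives the minimum expected runtime.

### B. Block-by-Block and Whole-Gradient Schemes

A *block-by-block scheme* splits the coordinates into blocks, which all workers process and send in the same order. For each block, all workers execute equally many tasks and then send equally long messages that depend only on that block. The block has a tolerance $s$: any $N-s$ of its messages determine it, and the master decodes it when $N-s$ have arrived. This class contains the scheme of [1] and its variants with a communication-efficient threshold code in each block. Let $\tau_{\rm blk}$ be the infimum of the worst-case runtime over this class.

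In a *whole-gradient scheme*, the $L$ partial derivatives of a sample become available together, after $L$ tasks. The encoding is unrestricted within our model. This class includes the schemes of [3]–[8].

**Theorem 4 (Suboptimality of Earlier Designs).** *Let $N\ge2$.*

*(a) Let $1\le\Gamma\le N$. Consider $\lfloor N/2\rfloor$ types $(1,1/(\Gamma N))$ and $\lceil N/2\rceil$ types $(1,1)$. Every block-by-block scheme and every whole-gradient scheme has worst-case runtime at least $\Gamma/3$, whereas $\tau^*\le\log_2\Gamma+3$.*

*(b) Taking the supremum over all profiles of $N$ types with positive rates,*

$$
\frac{N}{3\log_2N+9}\ \le\ \sup\frac{\tau_{\rm blk}}{\tau^*}\ \le\ \frac{24N}{\ln N}+6H_N.
$$

*Proof:* See Appendix G.

The profile in part (a) has $\tau_{\rm lb}\le2$. On it, coordinate-wise computation and joint coding together reduce the cost of slow links from linear to logarithmic in $\Gamma$.

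## VI. Conclusion

For fixed task orders and an adversarial assignment of known rates, we characterized the optimal runtime within a constant factor for all processor rates, link rates, and storage levels. With full storage, the worst-case cost of slow links is logarithmic, and block-by-block coding can be improved by a factor $\Theta(N/\log N)$, and no more. We do not know the best constant in Theorem 2. We have also not addressed decoding complexity or numerical conditioning.

## Appendix A: Proof of Lemma 1

*Labels.* Let $\tilde P_n$ be $\min\{P_n,d\}$ rounded up to a multiple of $\delta/2$. Then $\tilde{\mathbf P}$ also satisfies (1). Draw $L$ independent labels from its distribution.

There are at most $3d^2/\delta$ nonempty events $\{\tilde P_n\le p\}$. There are at most $(4d/\delta)^d$ *orthants* $\{\tilde P_n>a_n\ \forall n\}$. Apply Hoeffding's inequality with deviations $\delta/(2d)$ and $\delta$, respectively. The total failure probability is at most

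$$
(3d^2/\delta)\,e^{-L\delta^2/(2d^2)}+(4d/\delta)^de^{-2L\delta^2}<1.
$$

Hence we can fix labels with the following two properties.

1. For all $n$ and $p>0$, at most $L(p+\delta/2)/d$ labels have $n$-th entry at most $p$.
2. An orthant of probability $\pi$ contains at most $L(\pi+\delta)$ labels, and none if $\pi=0$.

*Computation.* By property 1, a worker finishes a coordinate with entry $p$ within $\kappa(p+\delta/2)$ rounds. At time $t_1=\kappa(t_c+\delta/v_{\min})$, each worker with $v_n>0$ has therefore finished every coordinate with entry at most $t_cv_n+\delta/2$.

Let $Z_A$ be the set of coordinates that no worker outside $A$ has finished by time $t_1$. Their labels lie in the orthant where $\tilde P_n>t_cv_n+\delta/2$ for all $n\notin A$ with $v_n>0$. Since $\tilde P_n\le P_n+\delta/2$, the probability of this orthant is at most the left side of (2). By property 2,

$$
|Z_A|\le Lt_su(A)+\delta L,\qquad\text{and }Z_A=\emptyset\text{ if }u(A)=0. \tag{8}
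$$

*Communication.* During the next $t_s+2\delta/u_{\min}$ units of time, each worker with $u_n>0$ starts and completes at least

$$
Lt_su_n+2\delta L-2\ge Lt_su_n+\delta L
$$

symbols. Keep these symbols, or just $L$ consecutive ones if there are more than $L$.

Take any set $Z$ of coordinates. Let $A$ be the set of workers that finished at least one coordinate of $Z$ by time $t_1$. Then $Z\subseteq Z_A$. By (8), the workers in $A$ have at least $|Z|$ kept symbols, and each of these involves a coordinate of $Z$. Hall's theorem therefore matches the $L$ coordinates to distinct kept symbols that involve them.

*Coefficients.* In the $k$-th symbol of worker $n$, give each finished coordinate $l$ the coefficient $z_{n,\,k\bmod L,\,l}$. The matched $L\times L$ system has distinct indeterminates as its nonzero entries, and its support contains a perfect matching. Its determinant is thus a nonzero polynomial. Only finitely many such polynomials arise over all rates. Over $\mathbb R$ or a sufficiently large finite field, one choice of $z$ makes all of them nonzero.

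The elapsed time is at most $\kappa t_c+t_s+\epsilon_\delta$. ∎

## Appendix B: Proof of Lemma 2

(a) Among any $s+1$ entries of $\mathbf q$, one is at least $q_{(s+1)}$. This proves the first claim. For the partition (3), we have $X_s=q_{(s+1)}/\sigma(\mathbf q)$, which proves the second.

(b) Fix $0<p_1\le\dots\le p_d\le\infty$, and let $f_j=F(p_j)$. For a uniformly random permutation $\pi$ of $[d]$,

$$
\Pr[q_{\pi(j)}<p_j\ \forall j]=\prod_{j=1}^d\frac{(f_j-j+1)^+}{d-j+1}. \tag{9}
$$

Indeed, the admissible sets for $\pi(1),\pi(2),\dots$ are nested, so $j-1$ of the $f_j$ choices are already taken at step $j$. Each factor is at most $f_j/d$. Averaging over the independent positions gives

$$
m_{\rm R}(\mathbf q)\le\prod_{j=1}^d\int_{j-1}^j\frac{F(p)}d\,dp. \tag{10}
$$

Since $F$ is nondecreasing, the first bound in (4) follows.

All positions are at most $d$, so $q_{(d)}\ge d$ implies $m_{\rm R}(\mathbf q)=0$. Assume now that $q_{(d)}<d$. Apply $a\le e^{a-1}$ to each factor of (10), and use $\int_0^d(1-F/d)=\frac1d\sum_nq_n$. This gives the second bound.

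The function $\phi(p)=\ln\frac{d+1}{F(p)+1}$ is nonincreasing and vanishes for $p\ge d$. Also, $F(j)/d\le e^{-\phi(j)}$. Since $\sum_{j=1}^d\phi(j)\ge\int_1^\infty\phi$, the third bound follows from the first. ∎

## Appendix C: Proof of Theorem 1

Set $c_\Lambda(d+1)=0$, so that $c_\Lambda$ is nonincreasing on $[d+1]$. We first prove an inequality for a single task.

**Lemma 3.** *Let $0\le f_1\le\dots\le f_d\le d$ be integers, and let $\Pi$ be the product in (9). For every $\Lambda\ge1$,*

$$
\sum_{j=1}^dc_\Lambda(f_j+1)+\frac{e^{\Lambda-1}}\Lambda\,\Pi\ge1.
$$

*Proof:* If some summand equals 1, there is nothing to prove. Otherwise, the sum equals $a+z/\Lambda$, where

$$
a=\sum_{j:f_j<d}\frac1{f_j+1},\qquad z=\sum_j\ln\frac{d+1}{f_j+1}.
$$

We may assume that $a<1$. If $f_j<d$, monotonicity gives $a\ge j/(f_j+1)$. Thus $f_j+1-j\ge(1-a)(f_j+1)>0$. By Bernoulli's inequality,

$$
\frac{d-j+1}{f_j-j+1}=1+\frac{d-f_j}{f_j+1-j}\le1+\frac1{1-a}\cdot\frac{d-f_j}{f_j+1}\le\Big(\frac{d+1}{f_j+1}\Big)^{1/(1-a)}.
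$$

The factors of $\Pi$ with $f_j=d$ equal 1. Hence $\Pi\ge e^{-z/(1-a)}\ge(1-a)e^{-z/(1-a)}$. Using $e^{y-1}\ge y$, we obtain

$$
\frac{e^{\Lambda-1}}\Lambda\,\Pi\ge\frac{1-a}\Lambda\Big(\Lambda-\frac z{1-a}\Big)=1-a-\frac z\Lambda.\qquad∎
$$

*The cut inequality.* Suppose that the master can decode at time $t$ under some assignment. Fix a sample $i$ and a set $A$ of types. Let $Z$ be the set of coordinates $l$ such that no worker of a type outside $A$ has finished task $(i,l)$.

Consider inputs that vanish outside $\{i\}\times Z$. The symbols from types outside $A$ are then constant, while the gradient determines the $|Z|$ free entries. Counting values over a finite field, or dimensions over $\mathbb R$, gives

$$
|Z|\le tL\,u(A). \tag{11}
$$

In particular, averaging over $i$ gives $1\le t\big(u(A)+\sum_{n\notin A}v_n/N\big)$. With $A=\{n:u_n\le v_n/N\}$, this is the bound $t\ge\tau_0$ used in Section V.

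*Averaging over assignments.* Now suppose that the master can decode at time $t$ under every assignment. Fix a cut $A$. Extend it to a set $D$ of $d$ types by adding the remaining types with the slowest processors. After the rates in $A$ are set to zero, the sorted processor rates of $D$ form $\mathbf v^A$. For $p>0$, define

$$
J_A(p)=1+|\{j\in[d]:v_j^A<p\}|.
$$

The sum in (6) equals $\int_0^\infty c_\Lambda(J_A(p))\,dp$.

Give the $k$-th entry of a task list the position $kN/(ML)$. For each sample $i$, choose exactly $d$ workers that include all its holders. For a task $(i,l)$, let $p_1\le\dots\le p_d$ be its first positions at these workers, with $\infty$ for an absent task.

Assign the types in $D$ uniformly at random to these $d$ workers, and complete the assignment arbitrarily. The probability that $l\in Z$ is the product (9) with $\mathbf q=t\mathbf v^A$, so $f_j+1=J_A(p_j/t)$. Call this probability $\Pi_{i,l}$. Applying (11) separately to each sample gives

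$$
\sum_{i,l}\Pi_{i,l}\le tML\,u(A).
$$

Each list holds at most one task at each position, and $c_\Lambda\circ J_A$ is nonincreasing. The sum of $c_\Lambda(f_j+1)$ over all tasks and all $j$ is therefore at most

$$
N\sum_{k\ge1}c_\Lambda\Big(J_A\Big(\frac{kN}{MLt}\Big)\Big)\le tML\int_0^\infty c_\Lambda(J_A(p))\,dp.
$$

Sum Lemma 3 over the $ML$ tasks and divide by $ML$. The result says that $t$ times the expression in braces in (6) is at least 1. This holds for all $A$ and $\Lambda$, so $tU\ge1$. ∎

## Appendix D: Proof of Theorem 2

Rescale time so that $U=1$. We verify (2) with $t_c=8$ and $t_s=4$. For any group and any subset $A$ of its types, the sorted processor rates of the group, with those in $A$ set to zero, dominate $\mathbf v^A$. By (5), it suffices to show that

$$
m_{\rm B}(4\mathbf v^A)\,m_{\rm R}(4\mathbf v^A)\le4u(A)\qquad\text{for every cut }A. \tag{12}
$$

If $A\subseteq B_k$, then $\mathbf v^A\ge\mathbf v^{B_k}$. Since $\sigma(\mathbf v^{B_k})\ge1/4$, the first factor is zero by Lemma 2(a). It remains to prove $m_{\rm R}(4\mathbf v^A)\le4u(A)$ when $A\not\subseteq B_k$.

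*A consequence of $U=1$.* For any cut $A$, define

$$
\tilde\sigma_A=\int_{1/4}^\infty\frac{I(J_A(p)\le d)}{J_A(p)}\,dp,\qquad h_A=\int_{1/4}^\infty\ln\frac{d+1}{J_A(p)}\,dp.
$$

Then $\tilde\sigma_A\le\sigma(\mathbf v^A)$. The third bound in (4) gives $m_{\rm R}(4\mathbf v^A)\le e^{-4h_A}$. In (6), bound $c_\Lambda(J_A(p))$ by 1 for $p\le1/4$ to obtain

$$
1\le\frac14+\tilde\sigma_A+\frac{h_A+e^{\Lambda-1}u(A)}\Lambda\qquad\text{for all }\Lambda\ge1.
$$

Suppose that $\tilde\sigma_A\le3/4-c$ with $c>0$. Letting $\Lambda\to\infty$ rules out $u(A)=0$. If $u(A)<c$, the choice $\Lambda=1+\ln(c/u(A))$ gives $h_A\ge c\ln(c/u(A))$. If $u(A)\ge c$, that inequality is trivial. Hence

$$
\tilde\sigma_A\le\tfrac34-c\quad\Longrightarrow\quad m_{\rm R}(4\mathbf v^A)\le(u(A)/c)^{4c}. \tag{13}
$$

*Enlarging the cut.* Fix $A\not\subseteq B_k$. Let $A'=A\cup B_{k+1}$ if this set has at most $d$ elements. Otherwise, let $A'$ be any $d$ of its elements, so that $\mathbf v^{A'}=\mathbf 0$. In both cases,

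$$
\mathbf v^{A'}\le\mathbf v^A\quad\text{and}\quad\mathbf v^{A'}\le\mathbf v^{B_{k+1}}.
$$

The maximality of $k$ gives $\tilde\sigma_{A'}<1/4$. Since $A$ contains a type outside $B_k$, every link in $A'$ has rate at most $u(A)$. Thus $u(A')\le d\,u(A)$. Applying (13) to $A'$ with $c=1/2$ yields

$$
m_{\rm R}(4\mathbf v^A)\le m_{\rm R}(4\mathbf v^{A'})\le4d^2u(A)^2. \tag{14}
$$

*Removing the dependence on $d$.* If $\tilde\sigma_A\le1/2$, then (13) with $c=1/4$ proves the claim. If $v_d^A\ge d/4$, then $m_{\rm R}(4\mathbf v^A)=0$.

Assume therefore that $\tilde\sigma_A>1/2$ and $v_d^A<d/4$. As $A$ is nonempty, $J_A(p)\ge2$ for all $p>0$. Since $\tilde\sigma_A>0$, this forces $d\ge2$. Convexity of $1/j$ as a function of $\ln j$ gives

$$
\frac1j\le\frac1{d+1}+\frac{\ln((d+1)/j)}{2\ln((d+1)/2)},\qquad2\le j\le d+1.
$$

Substitute $j=J_A(p)$ and integrate over $(1/4,v_d^A]$. This gives

$$
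\frac12<\frac14+\frac{h_A}{2\ln((d+1)/2)}.
$$

Hence $m_{\rm R}(4\mathbf v^A)\le e^{-4h_A}\le4/(d+1)^2$. The geometric mean of this bound and (14) is at most $4u(A)$, which proves (12).

Lemma 1 now gives the runtime bound. Letting $\delta\to0$ and using Theorem 1 gives the bounds on $\tau^*$. ∎

## Appendix E: Proof of Theorem 3

(a) We verify (2) with $t_c=\max\{\hat\tau/(1-\alpha),\tau_1/\alpha\}$ and $t_s=\tau_0$. Fix $A$, and put

$$
y=\tau_0w(A)\in[0,1],\qquad\Gamma'=\Gamma\hat\tau/\tau_0,\qquad\beta=1+\ln^+\Gamma'.
$$

By Lemma 2(a), almost surely some worker has $P_n^{\rm B}\le\hat\tau v_n$. If no such worker is outside $A$, one is inside $A$. By (1) and $v_n/N\le\Gamma w_n$, the block factor in (5) is at most

$$
\min\{1,\hat\tau\,v(A)/N\}\le\min\{1,\Gamma'y\}.
$$

By the second bound in (4) and $v_n/N\ge w_n$, the round-robin factor is at most $e^{-\beta(1-y)}$. As $y\le\tau_0u(A)$, it suffices to prove

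$$
\min\{1,\Gamma'y\}\,e^{-\beta(1-y)}\le y.
$$

This is immediate if $\Gamma'\le1$, so let $\Gamma'>1$. The concave function $\ln y+\beta(1-y)$ vanishes at $y=1$. At $y=1/\Gamma'$, it equals $(\Gamma'-1-\ln\Gamma')/\Gamma'\ge0$. This proves the inequality on $[1/\Gamma',1]$. For $y\le1/\Gamma'$, it follows from

$$
\Gamma'e^{-\beta(1-y)}\le\Gamma'e^{-\beta(1-1/\Gamma')}\le1.
$$

(b) Use the partition (3), for which $\hat\tau=1/\sigma(\mathbf v)$, and take $\alpha=\tau_1/(\hat\tau+\tau_1)$. Part (a) gives $\tau^*\le\hat\tau+\tau_1+\tau_0$. Moreover,

$$
\tau_1\le\tau_0\ln\Gamma+\tau_0\Big(1+\ln\frac{\tau_{\rm lb}}{\tau_0}\Big)\le(1+\ln\Gamma)\,\tau_{\rm lb}.
$$

Thus $\rho(\Gamma)\le\ln\Gamma+3$.

For the lower bound, let $N=r^2$. Take $N-r$ types $(1,1/(\Gamma N))$ and $r$ types $(r,1/r)$. The links are at most $\Gamma$ times too slow. Also, $\sigma(\mathbf v)\ge1$ and $\sum_nw_n\ge1$, so $\tau_{\rm lb}\le1$. Choosing the first $N-r$ types as the cut gives

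$$
U\le\frac r{N-r+1}+\frac r\Lambda\ln\frac{N+1}{N-r+1}+\frac{e^{\Lambda-1}}{\Lambda\Gamma}
\ \xrightarrow{\,r\to\infty\,}\ \frac{1+e^{\Lambda-1}/\Gamma}\Lambda.
$$

Let $W>0$ solve $We^W=\Gamma$, and set $\Lambda=1+W$. The limit is then $1/W$, so Theorem 1 gives $\rho(\Gamma)\ge W$. For $\Gamma\ge e$, we have $1\le W\le\ln\Gamma$. Hence $W=\ln\Gamma-\ln W\ge\ln\Gamma-\ln\ln\Gamma$. ∎

## Appendix F: Proof of Corollary 1

First, we show that $\mathbb E[\hat\tau]=\Omega(\log N)$ for every partition. Let $\bar v_j=1/\mathbb E[T_{(N+1-j)}]$. The standard formula for exponential order statistics gives

$$
1/\bar v_j=t_0+(H_N-H_{j-1})/\mu.
$$

By Jensen's inequality and $\sigma(X_0,\dots,X_{N-1})=1$,

$$
\mathbb E[\hat\tau]\ge\max_s X_s/\bar v_{s+1}\ge1/\sigma(\bar{\mathbf v}).
$$

For $j\le\sqrt N$, we have $\bar v_j=O(1/\log N)$. The other entries are at most $1/t_0$ and have total weight $O(N^{-1/2})$ in $\sigma$. Hence $\sigma(\bar{\mathbf v})=O(1/\log N)$, as required.

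Next, the harmonic–arithmetic mean inequality gives $\tau_0\le\frac1N\sum_n(T_n+\gamma S_n)$. Therefore $\mathbb E[\tau_0]=O(\gamma)$. In (7), we may take $\Gamma=1+\gamma\max_nS_n/t_0$. This variable is independent of $\hat\tau$ and has mean $O(\gamma\log N)$.

The function $(a,b)\mapsto a+a\ln(1+b/a)$ is concave and increasing in both variables. Jensen's inequality yields

$$
\mathbb E[\tau_1]=O\big(\gamma\ln(2+\mathbb E[\hat\tau]\log N)\big)=o(\mathbb E[\hat\tau]).
$$

For large $N$, take $\alpha=(\mathbb E[\tau_1]/\mathbb E[\hat\tau])^{1/2}$. Bound the maximum in (7) by the sum and take expectations. For each $N$, the term $\mathbb E[\epsilon_\delta]$ tends to zero with $\delta$, which completes the proof. ∎

## Appendix G: Proof of Theorem 4

(a) Let $k=\lfloor N/2\rfloor$, and let $t$ be the worst-case runtime of the scheme under consideration.

*Block-by-block schemes.* Consider a block with a fraction $x$ of the coordinates and tolerance $s$. Each of its tasks must be assigned to at least $s+1$ workers, so each worker spends at least $(s+1)x$ rounds on it. Each of its messages has at least $xL/(N-s)\ge xL/N$ symbols.

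Let $\xi$ be the fraction of coordinates in blocks with $s\ge k$. Some worker must finish the last such block and all earlier blocks. Hence $t\ge(k+1)\xi\ge\Gamma\xi/2$.

The last block with $s<k$ needs a message from a slow link. That link must first have sent the messages of all earlier blocks. Hence $t\ge\Gamma(1-\xi)$. Together, the two bounds give $t\ge\Gamma/3$.

*Whole-gradient schemes.* Suppose that $t<\Gamma/2$. Each worker finishes at most $tM/N$ samples, regardless of the assignment. Since $t<k+1$, some sample is finished by at most $k$ workers. Give these workers slow links. Then (11), with $A$ the set of slow types, requires $1\le tk/(\Gamma N)$. This is a contradiction.

*The upper bound.* Use the round-robin schedule alone, with $t_c=r=\lceil\log_2\Gamma\rceil+1\le N$ and $t_s=1$. If $A$ contains a fast link, then $u(A)\ge1$ and (2) is trivial. Otherwise, $|A|\le N/2$. The first bound in (4) then shows that the left side of (2) is at most

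$$
(|A|/N)^r\le|A|/(\Gamma N)=u(A).
$$

Thus $\tau^*\le r+1\le\log_2\Gamma+3$.

(b) The lower bound is part (a) with $\Gamma=N$.

For the upper bound, we need a single-block code with tolerance $s$, a load of $s+1$ rounds, and messages of $L/(N-s)$ symbols. The following is a simple instance of the balanced sparse MDS codes in [13]. Index $L=N(N-s)$ coordinates by $(a,l)\in[N]\times[N-s]$. Coordinate $(a,l)$ is evaluated by workers $a+l,\dots,a+l+s$, taken modulo $N$. For each $a$, every worker sends one generic combination of its coordinates with first index $a$.

List any $N-s$ workers cyclically, starting from $a+1$. The $l$-th of them evaluates $(a,l)$. This is a perfect matching, so these workers determine the block.

Rescale time so that $\tau_{\rm blk}=3$. With $s=j-1$, the code above shows the following for every $j\in[N]$:

$$
\text{fewer than }N-j+1\text{ types have both }v_n\ge j\text{ and }u_n\ge\frac1{N-j+1}. \tag{15}
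$$

Otherwise, the code would finish by time 2, up to a rounding error that vanishes when it is repeated over more coordinates.

Let $r=\lceil\sqrt N\rceil$ and $A=\{n:u_n<1/r\text{ or }v_n\ge N\}$. By (15) with $j=N$, every type with $v_n\ge N$ has $u_n<1$. By (15) with $j=N-r+1$, fewer than $r$ of these types have $u_n\ge1/r$. Hence

$$
u(A)\le N/r+r-1\le2\sqrt N.
$$

For $j\le N-r+1$, every type outside $A$ has $u_n\ge1/(N-j+1)$, so (15) gives $v_j^A<j$. For larger $j$, we have $v_j^A<N\le2j$. Thus $v_j^A\le2j$ for all $j$. Summation by parts gives $\sigma(\mathbf v^A)\le2H_N$ and

$$
\sum_j(v_j^A-v_{j-1}^A)\ln\frac{N+1}j=\sum_jv_j^A\ln\Big(1+\frac1j\Big)\le2N.
$$

Taking $\Lambda=1+\frac12\ln N$ in (6) yields $U\le2H_N+8N/\ln N$. By Theorem 1, $\tau_{\rm blk}/\tau^*\le3U$, which is the stated bound. ∎
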